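# The Worst-Case Rank of Sparse-Plus-Low-Rank Hessians for Multi-Marginal Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse-plus-low-rank method for entropic optimal transport keeps the diagonal of the Hessian, sets most other entries to zero, and adds a low-rank term. We determine how far this form of approximation extends beyond two marginals. Suppose that each marginal has $n$ points, and that a fraction $\rho$ of the entries linking different marginals may be kept unchanged, where $C/n\le\rho\le1/9$. We require a bounded condition number relative to the Hessian. With three marginals, the rank needed in the worst case is $\Theta(\sqrt{n/\rho})$. With any fixed larger number, it is $\Theta(n)$. The lower bounds hold for every choice of kept entries and every low-rank term. The matching upper bound for three marginals is an existence result, uniform in the cost, the marginals and the regularization.

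## 1. Introduction

Multi-marginal optimal transport (OT) asks for the cheapest way to couple $K$ distributions $\mu_1,\dots,\mu_K$. When each has $n$ points, the entropic version is

$$\min_{T\ge0}\ \langle T,M\rangle+\eta\sum_{t\in[n]^K}T_t(\log T_t-1)\quad\text{subject to $T$ having marginals }\mu_1,\dots,\mu_K,$$

where $M$ is a cost tensor and $\eta>0$. The dual problem is smooth, but its Hessian $H$ is dense.

For $K=2$, the sparse-plus-low-rank (SPLR) method of Wang & Qiu (2025) replaces $H$ by $H_\Omega+R$. Here $H_\Omega$ keeps the diagonal and a set $\Omega$ of other entries, such as the largest 10%, and $R$ has rank two. They prove that the deletion preserves positive definiteness and lowers the condition number. Their proof depends on the bipartite structure of $H$.

The form $H_\Omega+R$ makes sense for every $K$, so one may hope that a better $\Omega$ and a slightly larger rank would carry the method further. We find the order of the rank that is needed for $H_\Omega+R$ to approximate $H$ spectrally within a constant factor. For densities $C/n\le\rho\le1/9$ and fixed $K$, the answer is as follows.

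| Marginals | Worst-case rank | Where |
|---|---|---|
| $K=2$ (for comparison) | $O(1/\rho)$ | Section 4 |
| $K=3$ | $\Theta(\sqrt{n/\rho})$ | Theorems 3.1 and 3.2 |
| $K\ge4$ | $\Theta(n)$ | Theorem 3.3 |

At 10% density, bounded rank is therefore possible only for two marginals. Three marginals still admit an approximation of subquadratic size, namely $n^{5/3}$ when the density is optimized. From four marginals on, the sparse part and the dense low-rank factors together need order $n^2$ numbers in the worst case.

These are statements about Hessian approximations obtained by deleting entries. We do not claim lower bounds on iteration counts, or on schemes that reweight the kept entries.

## 2. Background and Related Work

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. For $A\succeq0$, put $\|x\|_A^2=x^TAx$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. The matrix $\operatorname{diag}(A)$ is the diagonal part of $A$. Coordinate vectors are written $\mathbf e_u$, and $\mathbf 1$ is the all-ones tensor.

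**The Hessian.** The dual variables are indexed by $[K]\times[n]$. For $t\in[n]^K$, let $a_t$ be the indicator vector of $\{(1,t_1),\dots,(K,t_K)\}$, and define

$$A(T)=\sum_tT_t\,a_ta_t^T.$$

Up to the factor $1/\eta$, this is the Hessian at a dual point with plan $T$. For $T>0$, its kernel has dimension $K-1$. It consists of the vectors that are constant on each marginal, with constants summing to zero. Removing the last index of marginals $2,\dots,K$ gives the positive definite matrix $H$.

Every positive tensor of mass one is the optimal plan for its own marginals and the cost $-\eta\log T$. Rescaling $T$ affects nothing below, so we call any positive tensor a plan.

**Sparsification Schemes.** A scheme $\Omega$ is a set of unordered pairs of indices from different marginals. Its density is $|\Omega|/\big(\binom K2n^2\big)$. The matrix $H_\Omega$ agrees with $H$ on the diagonal and on $\Omega$, and is zero elsewhere.

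A *$(\rho,r,\kappa)$-approximation* is a matrix $B=H_\Omega+R\succ0$ such that $\Omega$ has density at most $\rho$, the matrix $R$ is symmetric of rank at most $r$, and

$$\lambda_{\max}(H^{-1}B)/\lambda_{\min}(H^{-1}B)\le\kappa.$$

This ratio measures the quality of $B$ as a preconditioner for $H$, or as a substitute for $H$ in a Newton step.

**Computational Entropic OT.** Hessian sparsification for two marginals was developed by Tang et al. (2024), Tang & Qiu (2024), Wang & Qiu (2025) and Qiu (2026). It has been extended to martingale-type constraints (Tang et al., 2025) and to barycenters (Pan et al., 2026). These analyses control absolute errors or the extreme eigenvalues of the sparse matrix. For multi-marginal solvers, see Benamou et al. (2015), Lin et al. (2022) and Augustino et al. (2026). We know of no earlier nontrivial bound, in either direction, on the rank needed when $K\ge3$.

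**Matrix Approximation.** Guillot & Rajaratnam (2011) show that deleting entries easily destroys positive definiteness. Li et al. (2015) and Bock & Andersen (2023) study low-rank corrections of a given preconditioner. We optimize over the deletion and the correction together. If reweighting is allowed, the theorem of Batson et al. (2012) approximates $A(T)$ within a constant factor by $O(Kn)$ of its rank-one terms. Our lower bounds thus measure the price of leaving the kept entries unchanged.

**Tools from Elsewhere.** Theorem 3.1 uses a spectral rigidity argument of the kind found in Lokam (2001). Theorem 3.3 uses generic ranks, as in Edmonds (1967). In Theorem 3.2, the fixed point is related in spirit to the isotropic position of Forster (2002). The partition combines doubling balls (Tolsa, 2001) with balls of random radius (Bartal, 1996).

## 3. The Rank Bounds

We first prove the lower bound for three marginals, then a matching upper bound, and finally the lower bound for four or more.

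### 3.1. Sparsifying the Hessian with Three Marginals

With three marginals, even one deletion is unsafe. If $T$ is close to the tensor with ones at $(i,i,i)$, then $H$ has a principal block close to the $3\times3$ all-ones matrix. Deleting one pair from that matrix creates the eigenvalue $1-\sqrt2$. This defect has bounded rank and is easy to repair. We look for defects of high rank that no scheme can avoid.

Write $E_\Omega(T)=A(T)-A(T)_\Omega$ for the deleted part. Lemmas A.1 and A.2 give a test. Suppose that $T$ is a sufficiently small positive perturbation of a tensor $S\ge0$. Then every $(\rho,r,\kappa)$-approximation with $r<n$ satisfies

$$\operatorname{rank}\big(E_\Omega(S)|_{\ker A(S)}\big)\le\bar r,\qquad \bar r:=r+2K-2.\tag{1}$$

Both lower bounds use the following construction. Let $G$ be a bipartite multigraph with edge set $[n]$, where edge $e$ has left end $p(e)$ and right end $q(e)$. Define

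$$\mathcal T(G)=\{(e',e'',e):\ p(e')=p(e),\ q(e'')=q(e)\}.$$

For a function $\phi$ on the vertices of $G$, put

$$z^\phi_{1,e}=\phi(p(e)),\qquad z^\phi_{2,e}=\phi(q(e)),\qquad z^\phi_{3,e}=-\phi(p(e))-\phi(q(e)).\tag{2}$$

Then $a_t^Tz^\phi=0$ for all $t\in\mathcal T(G)$. We write $z^v$ when $\phi$ is the indicator of a vertex $v$.

**Theorem 3.1.** *Let $C/n\le\rho\le1/9$ and $\kappa\ge1$. There is a three-marginal plan with uniform marginals for which every $(\rho,r,\kappa)$-approximation has*

$$r\ge c\sqrt{n/\rho}.$$

*Proof.* Let $k=\lfloor1/(9\rho)\rfloor$, so that $1/(18\rho)\le k\le1/(9\rho)$. Let $m$ be the largest prime with $km(m-1)/2\le n$. Put $d=(m-1)/2$ and $n'=kmd$. Since $n/k\ge9\rho n$ is large, the prime number theorem gives

$$n'\ge0.9n,\qquad d^2\ge0.45\,n/k,\qquad m\le2\sqrt{n/k}.\tag{3}$$

The bipartite Paley graph joins $p\in\mathbb F_m$ on the left to $q\in\mathbb F_m$ on the right when $q-p$ is a nonzero square. It is $d$-regular. Let $G$ consist of $k$ disjoint copies of it and $n-n'$ isolated edges.

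Let $S$ equal $1$ on the triples of $\mathcal T(G)$ that come from the Paley copies. Let it equal $d^2$ at $(e,e,e)$ for each isolated edge $e$, and zero elsewhere. All marginal sums of $S$ equal $d^2$. Take $T=S+\delta\mathbf 1$, with $\delta$ small enough for (1).

Consider a $(\rho,r,\kappa)$-approximation. We may assume $r<n$, since $n\ge\sqrt{n/\rho}$. Put $E=E_\Omega(S)$. From now on, all vertices and edges belong to the Paley copies. Counting triples gives

$$A(S)_{(1,e'),(3,e)}=d\cdot\mathbb 1[p(e')=p(e)],\qquad A(S)_{(1,e'),(2,e'')}=\mathbb 1[p(e')\sim q(e'')].$$

First we consider entries between marginals 1 and 3. Call a left vertex $p$ *bad* if $\Omega$ misses a pair $\{(1,e'),(3,e)\}$ with $p(e')=p(e)=p$. On marginal 3, the vector $Ez^p$ is supported on the edges at $p$, and it is nonzero there if $p$ is bad. These supports are disjoint. By (1), at most $\bar r$ vertices are bad.

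Next we consider entries between marginals 1 and 2. Define a matrix $W$, with zero rows at the bad vertices, by

$$W_{pq}=d^{-2}\sum_{e':\,p(e')=p}(Ez^q)_{1,e'}\qquad(p\text{ not bad}).$$

By (1), $\operatorname{rank}W\le\bar r$. If $p$ is not bad, the rows of $E$ in this sum vanish on marginal 3. Hence $W_{pq}=0$ when $p\not\sim q$. When $p\sim q$, the entry $W_{pq}\in[0,1]$ is the deleted fraction of the $d^2$ pairs $\{(1,e'),(2,e'')\}$ with $p(e')=p$ and $q(e'')=q$.

Let $X$ be block diagonal, with one block $(\chi(q-p))_{p,q}$ for each Paley copy, where $\chi$ is the quadratic character. Each block times its transpose equals $mI$ minus the all-ones matrix, so $\|X\|=\sqrt m$. With $\Sigma=\sum_{p,q}W_{pq}$, we get

$$\Sigma=\langle X,W\rangle\le\|X\|\sqrt{\bar r}\,\|W\|_F\le\sqrt{m\bar r\,\Sigma}.$$

Thus $\Sigma\le m\bar r$. At least $n'-d\bar r$ edges have a left end that is not bad. Therefore

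$$|\Omega|\ge d^2(n'-d\bar r-\Sigma)\ge d^2(n'-2m\bar r).$$

On the other hand, $|\Omega|\le3\rho n^2\le n^2/(3k)\le0.75\,d^2n$ by (3). So $2m\bar r\ge0.15n$, which gives $\bar r\ge\sqrt{n/\rho}/114$. Since $r=\bar r-4$ and $n/\rho$ is large, the theorem follows. □

### 3.2. Low-Rank Terms of Optimal Order

The example above is the worst possible, up to a constant factor. We prove this for a class of matrices that includes all three-marginal Hessians, with equal or unequal support sizes.

**Theorem 3.2.** *Let $H=\sum_tT_ta_ta_t^T$ be a positive definite $N\times N$ matrix, where $T_t\ge0$ and each $a_t$ is the indicator of a set $t$ of at most three indices. For $1\le b\le N$ and $0<\varepsilon<1$, there are a set of pairs $\Omega$ and a symmetric matrix $R$ such that*

$$|\Omega|\le CNb^2/\varepsilon^2,\qquad\operatorname{rank}R\le CN/b,\qquad(1-\varepsilon)H\preceq H_\Omega+R\preceq(1+\varepsilon)H.$$

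*In particular, for $0<\rho\le1$, every three-marginal plan has a $(\rho,\,C\sqrt{n/\rho},\,2)$-approximation.*

We represent the indices by vectors and group nearly parallel vectors into cells. Entries are then kept or deleted one cell at a time, which preserves the cancellations within a cell.

For $Y\succ0$, put $y_u=Y^{1/2}\mathbf e_u$ and $\hat y_u=y_u/\|y_u\|$. The angle between lines,

$$\angle(u,v)=\arccos|\langle\hat y_u,\hat y_v\rangle|,$$

is a metric on the indices. Let $\mathcal B(u,\sigma)$ denote its closed balls. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{y_u:u\in S\}$.

Lemma A.3 provides matrices $Y,Q\succ0$ with the following properties.

- **(P1)** $\operatorname{tr}(HY)\le3N/b$.
- **(P2)** $\sum_u\hat y_u\hat y_u^T\preceq2bI$, and $|\mathcal B(u,1.3)|\le28b$ for every $u$.
- **(P3)** $Q^{-1}\preceq b\operatorname{diag}(Y)$, and at most $2N/b$ eigenvalues of $H^{-1}Q$ exceed $2$.

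Lemma A.4 provides numbers $\Delta_i\in(0,1]$ and a random partition of the indices into cells $P_i$, with three further properties.

- **(P4)** Each $P_i$ has diameter at most $0.1$ and size at most $Cb\Delta_i^5$.
- **(P5)** $x^TQ^{-1}x\le Cb\sum_i\Delta_i^{-1}\|x_{P_i}\|_Y^2$ for every $x$.
- **(P6)** $\mathbb E\sum_i\Delta_i^2\|f_{P_i}\|_Y\le C\|f\|_Y$ whenever $f=\mathbf e_u$ or $f=\mathbf e_u+\mathbf e_v$.

Properties (P4) and (P5) hold for every outcome of the partition.

*Proof of Theorem 3.2.* Number the indices so that $\|y_u\|$ is nondecreasing. If $w\in t$ is not the last element of $t$, define the *tail*

$$f_{tw}=\sum_{u\in t,\ u>w}\mathbf e_u.$$

A tail has one or two indices. The part of row $w$ to the right of the diagonal is

$$h_w=\sum_{u>w}H_{wu}\mathbf e_u=\sum_tT_tf_{tw},$$

where the last sum runs over those $t$ for which the tail is defined. Call $f_{tw}$ *loose* if $\|y_w\|\le10\|a_t\|_Y$, and *tight* otherwise.

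The *block* $(w,i)$ is the set of pairs $\{w,u\}$ with $u\in P_i$ and $u>w$. Call it *forced* if $P_i$ meets the support of a tight tail $f_{tw}$.

**First we count the forced pairs.** Let $f_{tw}$ be tight, and let $v<u$ be the last two elements of $t$. Then $w\le v$, and

$$\|y_u+y_v\|\le\|a_t\|_Y+\|y_v\|\le1.1\|y_v\|.$$

Expanding the square gives

$$-2\langle y_u,y_v\rangle\ge\|y_u\|^2-0.21\|y_v\|^2\ge0.79\|y_u\|\|y_v\|.$$

Hence $\angle(u,v)<1.2$.

Let $u'$ lie in a cell that meets the support of $f_{tw}$. That support is contained in $\{u,v\}$, so (P4) puts both $u$ and $v$ in $\mathcal B(u',1.3)$. Either $w=v$, or $t=\{w,v,u\}$ and $y_w$ is within distance $\|y_w\|/10$ of $-y_u-y_v$. In both cases,

$$\|\Pi_{\mathcal B(u',1.3)}\hat y_w\|^2\ge0.99.$$

For fixed $u'$, however, (P2) gives

$$\sum_w\|\Pi_{\mathcal B(u',1.3)}\hat y_w\|^2\le2b\,|\mathcal B(u',1.3)|\le56b^2.$$

The forced blocks therefore contain at most $57Nb^2$ pairs.

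**Then we bound the other blocks.** A loose tail satisfies $\|f_{tw}\|_Y\le\|a_t\|_Y+2\|y_w\|\le21\|a_t\|_Y$. Each $t$ has at most two tails, so (P1) yields

$$\sum_{\text{loose}}T_t\|y_w\|\|f_{tw}\|_Y\le420\sum_tT_t\|a_t\|_Y^2=420\operatorname{tr}(HY)\le CN/b.\tag{4}$$

Define the *load* of a block by $\ell_{wi}=\|y_w\|\,\|(h_w)_{P_i}\|_Y$. Only loose tails contribute to an unforced block. By the triangle inequality, (P6) and (4), some outcome of the partition satisfies

$$\sum_{(w,i)\text{ unforced}}\Delta_i^2\ell_{wi}\le CN/b.\tag{5}$$

Fix this outcome and put $\theta=\varepsilon^2/b^2$. Let $\Omega$ be the union of the forced blocks and the blocks with $\ell_{wi}>\theta\Delta_i^3$. By (P4), a block of the second kind has size at most

$$Cb\Delta_i^5\le Cb\,\Delta_i^2\ell_{wi}/\theta.$$

Together with (5), this gives $|\Omega|\le57Nb^2+CN/\theta\le CNb^2/\varepsilon^2$.

**Finally we construct the low-rank term.** Let $\xi_w$ be the sum of $(h_w)_{P_i}$ over the deleted blocks $(w,i)$. Then $E:=H-H_\Omega=F+F^T$, where $F=\sum_w\mathbf e_w\xi_w^T$. Using (P3), (P5), the deletion rule and (5), in that order, we obtain

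$$\begin{aligned}\|Q^{-1/2}FQ^{-1/2}\|_F^2&\le b\sum_w\|y_w\|^2\,\xi_w^TQ^{-1}\xi_w\\&\le Cb^2\sum_{\text{deleted}}\ell_{wi}^2/\Delta_i\\&\le Cb^2\theta\sum_{\text{deleted}}\Delta_i^2\ell_{wi}\ \le\ C\varepsilon^2N/b.\end{aligned}\tag{6}$$

So $\hat E=Q^{-1/2}EQ^{-1/2}$ has at most $CN/b$ singular values above $\varepsilon/2$. By (P3), the matrix $U=Q^{1/2}H^{-1/2}$ has at most $2N/b$ singular values above $\sqrt2$. Apply the inequality $\sigma_{i+j-1}(XZ)\le\sigma_i(X)\sigma_j(Z)$ twice to

$$H^{-1/2}EH^{-1/2}=U^T\hat EU.$$

It shows that at most $CN/b$ eigenvalues of this matrix lie outside $[-\varepsilon,\varepsilon]$. Let $R_0$ be the part of its spectral decomposition that belongs to these eigenvalues, and set $R=H^{1/2}R_0H^{1/2}$. Then $-\varepsilon H\preceq E-R\preceq\varepsilon H$, as required.

For the last assertion of the theorem, take $N=3n-2$, $\varepsilon=1/3$ and $b=c\sqrt{\rho n}$. Pairs within one marginal carry zero entries and can be dropped from $\Omega$. If $b<1$, then $N\le C\sqrt{n/\rho}$, and we may take $\Omega=\emptyset$ and $R=H-\operatorname{diag}(H)$. □

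### 3.3. Four or More Marginals

The last proof uses the fact that two vectors can nearly cancel only if they are nearly parallel. With four marginals a tail can have three indices, and cancellation is no longer local. We exploit this by spreading it over an expander. Keeping a few necessary entries of a row then forces almost the whole row to be kept.

**Theorem 3.3.** *For all $K\ge4$, $n\ge1$ and $\kappa\ge1$, there is a $K$-marginal plan for which every $(1/9,r,\kappa)$-approximation has*

$$r\ge10^{-4}n-2K.$$

*Proof.* We may assume $n\ge8\cdot10^4$, since the claim is otherwise trivial.

Marcus et al. (2018) prove that for every even number of vertices there is a 3-regular bipartite multigraph whose second adjacency eigenvalue is at most $2\sqrt2$. In such a graph, a set $U$ of at most half the vertices has at least $\frac{3-2\sqrt2}2|U|\ge|U|/12$ outgoing edges. Let $G$ be such a graph with $3\lfloor n/3\rfloor$ edges, padded with at most two isolated edges.

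Suppose that $s\le n/100$ edges are removed. The components containing at most half of the expander's vertices then contain at most $24s$ of those vertices in total. Hence one remaining component has an edge set $\Gamma$ with

$$|\Gamma|\ge n-2-73s.\tag{7}$$

**The case $K=4$.** Let $S^0$ equal one at each $(e,e,e,e)$ and zero elsewhere. Let $S^1$ be supported on $\mathcal T(G)\times[n]$, with entries $\gamma_t\in(0,1)$ that are algebraically independent over $\mathbb Q$. Put

$$S=S^0+\alpha S^1,\qquad T=S+\delta\mathbf 1.$$

Choose $\alpha>0$ so small that Lemma A.2 applies to $S^0$ with perturbations of size $2\alpha$. Then choose $0<\delta\le\alpha$ so small that it also applies to $S$.

Let $\bar r\le10^{-4}n$, and let $\Omega$ be $(\bar r,\kappa)$-admissible for $T$, as defined in Appendix A. Then the rank inequality in (1) holds for both $S^0$ and $S$. We show that

$$|\Omega|\ge\tfrac52n^2.\tag{8}$$

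Call $e$ *intact* if $\Omega$ contains all six pairs among $(1,e),\dots,(4,e)$. The matrices $A(S^0)$ and $E_\Omega(S^0)$ have one diagonal block for each $e$. The kernel of a block of $A(S^0)$ consists of the vectors with sum zero. If $e$ is not intact, its block of $E_\Omega(S^0)$ has a nonzero row with a zero diagonal entry. This row is not constant, so it does not vanish on that kernel. Thus all but at most $\bar r$ edges are intact.

Say that an intact $j\in[n]$ *splits* an edge $e$ if, for some $(e',e'',e)\in\mathcal T(G)$, the scheme contains exactly one or two of the three pairs joining $(4,j)$ to $(1,e')$, $(2,e'')$ and $(3,e)$. Take a maximal family $(j_1,e_1),\dots,(j_l,e_l)$ in which the $j_i$ are distinct, the $e_i$ are vertex-disjoint, and $j_i$ splits $e_i$.

We claim that $l\le\bar r$. Extend the vectors (2) by zero on marginal 4, so that they lie in $\ker A(S)$. Consider the linear map

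$$\phi\longmapsto\Big(\alpha^{-1}\big(E_\Omega(S)z^\phi\big)_{4,j_i}\Big)_{i\le l}.$$

Since each $j_i$ is intact, $S^0$ contributes nothing. The matrix entries of this map are therefore integer linear forms in $\gamma$.

For each $i$, choose one quadruple $(e',e'',e_i,j_i)$ that witnesses the splitting. Substitute $\gamma_t=1$ on these quadruples and $\gamma_t=0$ elsewhere. Coordinate $i$ of the map becomes a sum of one or two of

$$\phi(p(e_i)),\qquad\phi(q(e_i)),\qquad-\phi(p(e_i))-\phi(q(e_i)).$$

This is a nonzero functional supported on the ends of $e_i$. These $l$ functionals are independent, so some $l\times l$ minor is a nonzero integer polynomial in $\gamma$. By algebraic independence, it is nonzero at the actual weights. The claim now follows from (1).

Remove from $G$ the edges $e_1,\dots,e_l$ and all edges that meet them. This removes at most $5\bar r$ edges. By (7), a component with $|\Gamma|\ge0.96n$ edges remains. Fix an intact $j\in\Gamma\setminus\{j_1,\dots,j_l\}$. By maximality, $j$ splits no edge of $\Gamma$.

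Call $e$ *full* if $\Omega$ joins $(4,j)$ to all of $(1,e)$, $(2,e)$ and $(3,e)$. The edge $j$ is full because it is intact. Suppose that $e'$ is full and shares an end with $e\in\Gamma$. Then $(e',e,e)$ or $(e,e',e)$ lies in $\mathcal T(G)$. Since $j$ does not split $e$, the scheme joins $(4,j)$ to $(3,e)$. The triple $(e,e,e)$ then shows that $e$ is full.

By connectedness, all edges of $\Gamma$ are full. Summing over the choices of $j$ gives

$$|\Omega|\ge3|\Gamma|\,(|\Gamma|-2\bar r)\ge3\cdot0.96\cdot0.95\,n^2,$$

which proves (8).

**General $K\ge4$.** Place the mass $S_t$ on the periodic sequence $(t_1,t_2,t_3,t_4,t_1,\dots)$ of length $K$, and add $\delta n^{4-K}$ to every entry. Call this plan $T'$. Suppose that it has a $(1/9,r,\kappa)$-approximation with $\bar r=r+2K-2\le10^{-4}n$. By Lemma A.1, its scheme $\Omega$ is $(\bar r,\kappa)$-admissible for $T'$.

Let $g=\lfloor K/4\rfloor$. Among the first $4g$ marginals, choose one from each residue class modulo 4. After reordering, the corresponding principal submatrix of $A(T')$ is $A(T)$. Admissibility passes to principal submatrices, so (8) applies to the restriction of $\Omega$ for each of the $g^4$ choices. Each pair occurs in at most $g^2$ choices. Hence $|\Omega|\ge\frac52g^2n^2$.

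Finally, $\binom K2\le(4g+3)(2g+1)\le21g^2$. The density is therefore at least $5/42>1/9$, a contradiction. □

Rank $Kn$ always suffices, so the bound has the right order for fixed $K$.

## 4. Examples and Consequences

**A Fixed Zero–One Cost.** Let $m$ be a large prime, let $n=m(m-1)/2$, and let $G$ be one Paley graph. Take three uniform marginals, with cost zero on $\mathcal T(G)$ and one elsewhere. The tensor $e^{-M/\eta}$ has constant marginal sums, so it is proportional to the optimal plan. It exceeds the tensor $S$ of Theorem 3.1 by at most $e^{-1/\eta}$ in each entry.

By Lemma A.2 and the proof of that theorem, every $(1/9,r,\kappa)$-approximation with $r<c\sqrt n$ has

$$\kappa\ge c_n\,e^{1/(2\eta)},$$

where $c_n>0$ does not depend on $\eta$. This covers 10% density with the rank-two term of SPLR. It also covers any $o(\sqrt n)$ BFGS updates of $H_\Omega$.

**Total Size.** Measure the size of an approximation by $|\Omega|+nr$, which corresponds to storing the low-rank factors densely. Fix $\kappa\ge2$. For $K=3$, Theorems 3.1 and 3.2 with $\rho=n^{-1/3}$ show that the smallest achievable size is $\Theta(n^{5/3})$ in the worst case. For fixed $K\ge4$, Theorem 3.3 shows that it is $\Theta(n^2)$.

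**Deleting Entries of the Plan.** Another way to extend SPLR is to delete entries of $T$, build the off-diagonal blocks from what remains, and keep the exact diagonal. This needs linear rank already for $K=3$.

Lemmas A.1 and A.2 hold for this rule with the same proofs, because there are finitely many deletion sets and the error is linear in $T$ for each. Let $S_{iij}=1$ for all $i,j$, with zeros elsewhere. The vectors $\mathbf e_{1,i}-\mathbf e_{2,i}$ lie in $\ker A(S)$. On marginal 2, the error maps the $i$th of them to $\mathbf e_{2,i}$ times the number of deleted triples $(i,i,j)$. So at most $\bar r$ values of $i$ lose such a triple, and at least $2(n-1)(n-1-\bar r)$ nonzero pairs remain in the Hessian. Density $1/2$ thus requires $r\ge n/4-O(1)$.

**Two Marginals.** For comparison, run the proof of Theorem 3.2 for $K=2$ with singleton cells and $\Delta_i=1$. Then (P5) follows from (P3), and (5) follows from (4) because every tail is a single index. A forced pair has angle below $1.2$, so there are at most $28Nb$ of them. Each block has at most one pair, so at most $CN/(b\theta)$ other pairs are kept. Estimate (6) is unchanged. This gives $|\Omega|\le CNb/\varepsilon^2$ with rank $CN/b$, and hence rank $O(1/\rho)$ for $\kappa=2$.

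## 5. Conclusion

At a fixed density of at most $1/9$, repairing a Hessian with deleted entries takes rank of order $\sqrt n$ in the worst case for three marginals, and of order $n$ for any fixed larger number. No rule for selecting entries and no low-rank update can improve these orders.

The three-marginal construction uses Brouwer's theorem, and we have not shown how to compute it efficiently. It also guarantees positive definiteness only for $H_\Omega+R$, and not for $H_\Omega$ alone. Both points would need attention in a practical solver.

## References

Augustino, B., Sun, Y., Acharya, A., Chakrabarti, S., Kim, J. L., Sureshbabu, S. H., and Che, C. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.

Bartal, Y. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

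Benamou, J.-D., Carlier, G., Cuturi, M., Nenna, L., and Peyré, G. Iterative Bregman projections for regularized transportation problems. *SIAM Journal on Scientific Computing*, 37(2), 2015.

Bock, A. and Andersen, M. S. Preconditioner design via the Bregman divergence. arXiv:2304.12162, 2023.

Edmonds, J. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

Guillot, D. and Rajaratnam, B. Retaining positive definiteness in thresholded matrices. arXiv:1108.3325, 2011.

Li, R., Xi, Y., and Saad, Y. Schur complement based domain decomposition preconditioners with low-rank corrections. arXiv:1505.04340, 2015.

Lin, T., Ho, N., Cuturi, M., and Jordan, M. I. On the complexity of approximating multimarginal optimal transport. *Journal of Machine Learning Research*, 23, 2022.

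Lokam, S. V. Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity. *Journal of Computer and System Sciences*, 63(3), 2001.

Marcus, A. W., Spielman, D. A., and Srivastava, N. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47(6), 2018.

Pan, J., Dai, S., Yang, L., Wang, Y., Li, J., and Yan, M. Newton method for fixed-support doubly entropic Wasserstein barycenter. arXiv:2607.29109, 2026.

Qiu, Y. cuRegOT: A GPU-accelerated solver for entropic-regularized optimal transport. arXiv:2605.08793, 2026.

Tang, X., Shavlovsky, M., Rahmanian, H., Tardini, E., Thekumparampil, K. K., Xiao, T., and Ying, L. Accelerating Sinkhorn algorithm with sparse Newton iterations. *ICLR*, 2024.

Tang, X., Shavlovsky, M., Rahmanian, H., Xiao, T., and Ying, L. An efficient algorithm for entropic optimal transport under martingale-type constraints. arXiv:2508.17641, 2025.

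Tang, Z. and Qiu, Y. Safe and sparse Newton method for entropic-regularized optimal transport. *NeurIPS*, 2024.

Tolsa, X. BMO, $H^1$, and Calderón–Zygmund operators for non doubling measures. *Mathematische Annalen*, 319, 2001.

Wang, C. and Qiu, Y. The sparse-plus-low-rank quasi-Newton method for entropic-regularized optimal transport. *ICML*, 2025. The 10% rule is taken from the manuscript version.

## A. Technical Lemmas

### Lemmas for the Lower Bounds

Call $\Omega$ *$(\bar r,\kappa)$-admissible* for $T$ if some matrix $L$ of rank at most $\bar r$ satisfies

$$|x^T(E_\Omega(T)-L)z|\le\kappa\|x\|_{A(T)}\|z\|_{A(T)}\qquad\text{for all }x,z\in\mathbb R^{Kn}.$$

**Lemma A.1.** *If a plan $T$ has a $(\rho,r,\kappa)$-approximation $B=H_\Omega+R$ with $r<n$, then $\Omega$ is $(r+2K-2,\kappa)$-admissible for $T$.*

*Proof.* Since $r<n$, some nonzero $x$ supported on marginal 1 has $Rx=0$. The corresponding principal block of $H$ is diagonal, so $x^TBx=x^THx$. The eigenvalues of $H^{-1}B$ therefore lie in $[1/\kappa,\kappa]$. Consequently, for all $x$ and $z$,

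$$|x^T(H-B)z|\le\kappa\|x\|_H\|z\|_H.$$

Let $J$ project $\mathbb R^{Kn}$, along $\ker A(T)$, onto the vectors that vanish at the removed indices. It preserves $\|\cdot\|_{A(T)}$, and $I-J$ has rank $K-1$. Pad $R$ with zeros and write $E=E_\Omega(T)$. The admissibility inequality holds with

$$L=E-J^T(E-R)J=(I-J)^TE+J^TE(I-J)+J^TRJ,$$

and this matrix has rank at most $r+2K-2$. □

**Lemma A.2.** *For each tensor $S\ge0$ there is $c_S>0$ with the following property. Suppose that $0<\delta\le1\le\kappa$, that $\kappa\sqrt\delta<c_S$, and that $0\le T-S\le\delta$ entrywise. If $\Omega$ is $(\bar r,\kappa)$-admissible for $T$, then $E_\Omega(S)$ has rank at most $\bar r$ on $\ker A(S)$.*

*Proof.* Let the columns of $Z$ be an orthonormal basis of $\ker A(S)$. For unit vectors $x\in\mathbb R^{Kn}$ and $z\in\ker A(S)$, we have

$$\|x\|_{A(T)}=O(1),\qquad\|z\|_{A(T)}=O(\sqrt\delta),\qquad\|E_\Omega(T)-E_\Omega(S)\|=O(\delta),$$

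with constants depending only on $S$ and its dimensions. Admissibility gives $\|(E_\Omega(S)-L)Z\|\le C_S\kappa\sqrt\delta$. Hence

$$\sigma_{\bar r+1}(E_\Omega(S)Z)\le C_S\kappa\sqrt\delta.$$

There are finitely many schemes. The nonzero singular values of all the matrices $E_\Omega(S)Z$ therefore have a common lower bound $\sigma_*>0$. Take $c_S=\sigma_*/C_S$. □

### Lemmas for the Upper Bound

For $Y\succ0$ and a set of indices $S$, let $Y_S^{-1}$ be the inverse of the principal submatrix on $S$, padded with zeros. Then $Y^{1/2}Y_S^{-1}Y^{1/2}=\Pi_S$. So $\operatorname{tr}(YY_S^{-1})=|S|$, and $Y_S^{-1}\preceq Y_{S'}^{-1}$ whenever $S\subseteq S'$. Define

$$Q(Y)=\frac1b\operatorname{diag}(Y)^{-1}+\frac1b\sum_u\int_0^1\frac{Y^{-1}_{\mathcal B(u,\sigma)}}{|\mathcal B(u,\sigma)|}\,d\sigma.\tag{9}$$

By construction, $\operatorname{tr}(Q(Y)Y)=2N/b$.

**Lemma A.3.** *For every $N\times N$ matrix $H\succ0$ and every $b\ge1$, there is $Y\succ0$ such that $Y$ and $Q=Q(Y)$ satisfy (P1)–(P3).*

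*Proof.* At any given $Y$, the balls $\mathcal B(u,\sigma)$ are locally constant in $Y$ for all but finitely many $\sigma$. By dominated convergence, $Q(Y)$ is continuous.

Put $\zeta=N/(b\operatorname{tr}H)$ and

$$\psi(\lambda)=\frac{\min\{1,\max\{\lambda-1,0\}\}}{\lambda}\qquad(\lambda>0).$$

Then $0\le\psi(\lambda)\le\lambda\psi(\lambda)\le1$, and $\lambda\psi(\lambda)=1$ for $\lambda\ge2$. The continuous map

$$Y\longmapsto\zeta I+H^{-1/2}\,\psi\big(H^{-1/2}Q(Y)H^{-1/2}\big)\,H^{-1/2}$$

sends the compact convex set $\{Y:\zeta I\preceq Y\preceq\zeta I+H^{-1}\}$ into itself. By Brouwer's theorem, it has a fixed point $Y=\zeta I+Y_0$.

Let $\lambda_j$ be the eigenvalues of $H^{-1}Q$ at this point. Then

$$\operatorname{tr}(HY_0)=\sum_j\psi(\lambda_j)\le\sum_j\lambda_j\psi(\lambda_j)=\operatorname{tr}(QY_0)\le2N/b.$$

This proves (P1) and the eigenvalue count in (P3). The inequality $Q^{-1}\preceq b\operatorname{diag}(Y)$ follows from (9).

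Since $\psi(\lambda)\le1/\lambda$, we have $Y_0\preceq Q^{-1}$. Also $\zeta I\preceq\operatorname{diag}(Y)$. Therefore $Y\preceq2b\operatorname{diag}(Y)$. The Gram matrix of the $\hat y_u$ thus has norm at most $2b$, which is the first part of (P2). Testing that inequality on $\hat y_u$ gives

$$|\mathcal B(u,1.3)|\le2b/\cos^2(1.3)\le28b.\qquad\square$$

**Lemma A.4.** *For the matrices $Y$ and $Q$ of Lemma A.3, there are numbers $\Delta_i\in(0,1]$ and a random partition satisfying (P4)–(P6). Some cells may be empty.*

*Proof.* For each index $u$, let $\Delta(u)$ be the largest $\Delta\in\{2^{-6},2^{-7},\dots\}$ with $|\mathcal B(u,\Delta)|\ge b\Delta^5$. It exists because a ball contains its center. We have

$$b\Delta(u)^5\le|\mathcal B(u,\Delta(u))|\le|\mathcal B(u,8\Delta(u))|\le Cb\Delta(u)^5.\tag{10}$$

If $8\Delta(u)\le2^{-6}$, the last inequality follows from maximality. Otherwise $\Delta(u)\ge2^{-8}$, and it follows from (P2).

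Go through the balls $\mathcal B(u,\Delta(u))$ in order of nonincreasing radius, and select each one that is disjoint from those already selected. Call the selected balls $\mathcal B(u_i,\Delta_i)$, in this order. Every ball in the list meets a selected ball of at least the same radius. Hence the balls $\mathcal B(u_i,2\Delta_i)$ cover all indices.

Draw $\tau$ uniformly from $[2,3]$, and set

$$P_i=\mathcal B(u_i,\tau\Delta_i)\setminus\bigcup_{j<i}\mathcal B(u_j,\tau\Delta_j).$$

These cells form a partition, and each has diameter at most $6/64<0.1$. With (10), this proves (P4).

For (P5), take $u\in\mathcal B(u_i,\Delta_i)$ and $\sigma\in[4\Delta_i,5\Delta_i]$. Then

$$P_i\subseteq\mathcal B(u,\sigma)\subseteq\mathcal B(u_i,6\Delta_i).$$

The selected balls are disjoint, so (9) and (10) give

$$Q\succeq\frac1b\sum_i\Delta_i\,\frac{|\mathcal B(u_i,\Delta_i)|}{|\mathcal B(u_i,6\Delta_i)|}\,Y_{P_i}^{-1}\succeq\frac cb\sum_i\Delta_iY_{P_i}^{-1}.$$

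The right side is block diagonal and positive definite. Inverting proves (P5).

For (P6), we first bound the overlap of the balls. Fix an index $u$ and a radius $\Delta$. Consider the selected balls with $\Delta_i=\Delta$ and $\angle(u,u_i)\le3\Delta$. They are disjoint, and all of them lie within distance $7\Delta$ of the center of any one. By (10), there are at most $C$ of them. Summing over the dyadic radii gives

$$\sum_{i:\ \angle(u,u_i)\le3\Delta_i}\Delta_i\le C.\tag{11}$$

Property (P6) is immediate for $f=\mathbf e_u$, so let $f=\mathbf e_u+\mathbf e_v$. When $u$ and $v$ share a cell, the sum in (P6) is at most $\|f\|_Y$.

Otherwise, let $i$ be the smaller of their two cell numbers. The sum is then at most $\Delta_i^2(\|y_u\|+\|y_v\|)$, and $\mathcal B(u_i,\tau\Delta_i)$ contains exactly one of $u$ and $v$. For fixed $i$, this last event has probability at most $\angle(u,v)/\Delta_i$. It is impossible unless $u$ or $v$ lies in $\mathcal B(u_i,3\Delta_i)$. By (11),

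$$\mathbb E\sum_i\Delta_i^2\|f_{P_i}\|_Y\le\|f\|_Y+C\,\angle(u,v)\,(\|y_u\|+\|y_v\|).$$

Finally,

$$\|f\|_Y=\|y_u+y_v\|\ge\max\{\|y_u\|,\|y_v\|\}\sin\angle(u,v),$$

and $\sin\sigma\ge2\sigma/\pi$ on $[0,\pi/2]$. This proves (P6). □
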